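# Steering in Place of Repetition: Heisenberg-Limited Learning of Arbitrary Gate Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gate set tomography learns the operations of a quantum device when none of them, including state preparation and measurement, can be trusted. Equivalently, it is active learning of a weighted automaton from noisy queries. Long circuits are widely used to reduce its error from $T^{-1/2}$ to the Heisenberg rate $T^{-1}$, where $T$ counts gate applications. For general gate sets, however, this rate has rested on linearization and numerical evidence. We give a polynomial-time algorithm that learns every gate set with informationally complete preparations and measurements, up to similarity, with error $O(1/T+\sqrt{\gamma/T})$. Here $\gamma$ is the unknown strength of decoherence. The implied constant is polynomial in the dimension, the number of gates, and the conditioning of the preparations and measurements. No genericity, spectral gap, or prior estimate of the gates is required. The rate is optimal in $T$ and $\gamma$, and nonadaptive algorithms cannot beat $T^{-1/2}$ in the worst case. Our main tool is a *steered random walk*, which uses the unknown gates themselves to amplify every error that is not a change of basis.

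## 1 Introduction

Many sequence models multiply one matrix per input symbol. Examples include weighted automata, hidden Markov models, predictive state representations, and quantum automata [1–4]. A quantum processor has the same form, with one transfer matrix per gate. Learning these matrices without trusting any operation is called gate set tomography (GST) [5–8]. It is a standard tool for characterizing quantum hardware, and it has recently been developed for larger systems and logical qubits [11, 12].

We consider unknown matrices $G_1,\dots,G_k,E,P\in\mathbb R^{D\times D}$. The columns of $P$ represent preparations and the rows of $E$ represent measurements. For a word $w=w_1\cdots w_\ell$ over $[k]$, set
$$G_w=G_{w_1}\cdots G_{w_\ell},\qquad H_w=EG_wP. \tag{1}$$
A query $(i,w,j)$ costs $|w|+1$. It returns an independent random variable in $[-1,1]$ with mean $(H_w)_{ij}$. A common change of basis, called a gauge transformation, leaves every $H_w$ unchanged. Given a total budget $T$, we therefore seek $\hat A=(\hat A_1,\dots,\hat A_k)$ with small error
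$$\mathrm{err}(\hat A,G)=\inf_{Z\in GL(D)}\max_{a\in[k]}\|Z^{-1}\hat A_aZ-G_a\|. \tag{2}$$

Spectral learning from short words, known in this setting as linear GST, has error of order $T^{-1/2}$ [1, 2, 6]. A faster rate requires long words along which small errors add up. The difficulty is that the gates rotate their own errors, so the contributions usually cancel. Long-sequence GST addresses this by repeating short words, called *germs*, which are selected by numerical search [7–9]. Its Heisenberg scaling is supported by first-order calculations, simulations, and experiments. These do not show that suitable germs exist for a given gate set, or that the nonconvex fit can be solved to the predicted accuracy. Compressive and linearized variants reduce the cost of GST [10, 11], but do not settle these questions.

Rigorous Heisenberg-limited guarantees are available in more restricted settings. Robust phase estimation learns the rotation angles and relative axis of a particular single-qubit gate set, despite preparation and measurement errors [13, 14]. Optimal algorithms for unitaries and channels [15, 16], and Heisenberg-limited algorithms for Hamiltonians [17], have trusted operations at their disposal. For broad classes of Hamiltonians, such control is provably needed [18]. Huang, Flammia, and Preskill [19] study learnability with no trusted operations, without obtaining the Heisenberg rate. To our knowledge, it has remained open whether general gate sets can be learned at this rate.

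We answer this question affirmatively. There are three main results.

1. We construct words that amplify every non-gauge perturbation of every tuple of orthogonal gates. The construction rests on an exact identity for a steered random walk. It uses neither inverse gates nor trusted controls.

2. We give an efficient algorithm with error $O(1/T+\sqrt{\gamma/T})$, with no logarithmic factor in $T$ and no knowledge of $\gamma$. We also prove a matching lower bound. For orthogonal gates, $O(\log^2L)$ noisy queries suffice to predict all words of length at most $L$ to constant accuracy.

3. We examine fixed designs. Repeated germs attain the Heisenberg rate when they are amplificationally complete at the true gates. In contrast, every nonadaptive design has worst-case error $\Omega(T^{-1/2})$, already for two single-qubit gates.

Section 2 treats orthogonal gates, Section 3 adds decoherence, and Section 4 concludes. All proofs are in the appendices.

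**Notation.** We write $\|\cdot\|$ for the operator norm. The symbols $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product of matrices or tuples of matrices. A bound on $\|Z^{\pm1}\|$ applies to both $Z$ and $Z^{-1}$. The empty word is $\emptyset$, and $V=\mathbb R^{D\times D}$. The letters $K$ and $K_0$ denote quantities bounded by $(2kD\kappa)^C$ for a universal constant $C$, with $\kappa$ as in Assumption 1. Running times count real arithmetic operations, with matrix decompositions and uniform sampling as polynomial-cost primitives.

## 2 Learning without Decoherence

Unitary quantum gates have orthogonal transfer matrices. In this section every $G_a$ is orthogonal.

### 2.1 A Warm-up with Two Rotations

Let $\sigma_x,\sigma_z$ be Pauli matrices, and consider the qubit gates
$$U_1=e^{-i\phi\sigma_z/2},\qquad U_2=e^{-is\sigma_x/2}U_1. \tag{3}$$
The small parameter $s$ cannot be removed by a gauge transformation, since it determines whether the two gates are equal. Its first-order effect on a word $w$ is proportional to
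$$s\sum_{t:\,w_t=2}e^{i(t-1)\phi}.$$

Suppose $\phi/2\pi$ is irrational. Along the powers of any fixed germ, this sum stays bounded, so repetition amplifies nothing. Now choose $w_t=2$ exactly when $\cos((t-1)\phi)>0$. The real part of the sum then grows like $|w|/\pi$. This rule tracks a rotating direction and picks the letter whose error points along it.

In general, the gates do not commute and each letter moves the tracked direction differently. A greedy rule may then become trapped among directions where no letter helps. We avoid this with a randomized rule that keeps the tracked direction exactly uniform.

### 2.2 General Gate Sets

**Assumption 1.** The matrices $E$ and $P$ are invertible, and $\|E^{\pm1}\|,\|P^{\pm1}\|\le\kappa$ for a known $\kappa\ge1$.

*Remark 1.* This is a quantitative form of informational completeness, which linear GST also requires. The matrices $E$ and $P$ remain unknown. The assumption places no restriction on the spectra of the gates or on the group they generate.

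Under Assumption 1, the matrices $A_w=H_wH_\emptyset^{-1}=EG_wE^{-1}$ can be estimated directly. We measure accuracy at length $L$ by
$$\mathrm{dist}_L(A,\hat A)^2=\min_{S\in V}\Big\{\|S-I\|_F^2+L^2\sum_a\|A_aS-S\hat A_a\|_F^2\Big\}. \tag{4}$$
A gauge error is charged once, while the remaining error is charged $L$ times. Note that $\mathrm{dist}_{2L}\le2\,\mathrm{dist}_L$.

Fix a reference tuple $R$ of orthogonal matrices. For $X\in V$ and $v\in V^k$, define
$$\pi_wX=R_wXR_w^{-1},\qquad(\partial X)_a=X-\pi_aX,\qquad c_w(v)=\sum_{t=1}^{|w|}\pi_{w_1\cdots w_{t-1}}v_{w_t}.$$
Replacing $R_a$ by $(I+v_a)R_a$ changes $R_w$ by $c_w(v)R_w$ to first order. The gauge directions form the range of $\partial$. This is Weil's description of deformations by cocycles [20].

For $\theta=(X,\Delta)\in V\times V^k$, set
$$\mathcal M\theta=\partial X+\Delta/L,\qquad\|v\|_L=\min\{\|\theta\|_F:\mathcal M\theta=v\}=\|(\mathcal M\mathcal M^*)^{-1/2}v\|_F.$$
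The norm $\|\cdot\|_L$ is the linearization of (4). Telescoping gives
$$c_w(\mathcal M\theta)=X-\pi_wX+L^{-1}c_w(\Delta), \tag{5}$$
so $\|c_w(v)\|_F\le\sqrt5\,\|v\|_L$ whenever $|w|\le L$. We need a converse. Call a list $\mathcal W$ of $m$ words, each of length at most $L$, *$(L,\mu)$-amplifying at $R$* if
$$\frac1m\sum_{w\in\mathcal W}\|c_w(v)\|_F^2\ge\mu^2\|v\|_L^2\qquad\text{for all }v\in V^k. \tag{6}$$

We now define the steered walk. Fix $h\in V^k$ with $\|\mathcal M^*h\|_F\le1/(4\sqrt k)$, where
$$\mathcal M^*h=(\partial^*h,\,h/L),\qquad\partial^*h=\sum_a(h_a-\pi_a^{-1}h_a).$$
Start with an empty word and a uniform point $e$ on the unit sphere of $V$. Perform $L$ steps, each of which does one of the following.

- With probability $p_a(e)=(\|h_a\|_F+\langle h_a,e\rangle)/L$, append $a$ to the current word and replace $e$ by $\pi_a^{-1}e$.
- With probability $1/(2L)$, begin a new word and redraw $e$ from the density $1+2\langle\partial^*h,e\rangle$ relative to the uniform law.
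- Otherwise, do nothing.

Let $w^1,\dots,w^N$ be the resulting words, and let $e^i$ be the state at which $w^i$ began.

**Lemma 1.** *Let $R$ be any tuple of orthogonal matrices and let $L\ge1$ be an integer.*

*(a) For every $v\in V^k$,*
$$\mathbb E\sum_{i=1}^N\langle e^i,c_{w^i}(v)\rangle=\frac{\langle h,v\rangle}{D^2}.$$

*(b) An $(L,\mu)$-amplifying list with $\mu=(16kD^3)^{-1}$ and at most $7680k^3D^8$ words can be computed from $R$ in expected time $KL$.*

Next we turn measurements on an amplifying list into an estimate. A direct Taylor expansion in the gates is inadequate, because their gauge error is much larger than $1/L$. We use coordinates in which the gauge acts exactly:
$$A_a(\theta)=(I+X+\Delta_a/L)\,R_a\,(I+X)^{-1}. \tag{7}$$
We then restrict $\theta$ to the subspace $\mathcal S=\{X=L\partial^*\Delta\}$. This equation is the first-order condition of the minimization that defines $\|\cdot\|_L$. Alignment over the general linear group is familiar in low-rank estimation [22], where Cui and Xu [23] use its first-order condition to obtain local strong convexity. Here it yields constants that do not depend on $L$.

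**Lemma 2.** *Let $\mathcal W$ be $(L,\mu)$-amplifying at $R$, with $\mu\le1$. Let $A$ be any tuple with $\mathrm{dist}_L(A,R)\le2^{-11}\mu$. Suppose we are given matrices $Y_w$ with*
$$\|Y_w-A_w\|_F\le\eta\le2^{-11}\mu^2\qquad(w\in\mathcal W).$$
*Then $\lceil\log_2(1/\eta)\rceil$ Gauss–Newton steps with a fixed Jacobian produce $\hat A$ with $\mathrm{dist}_L(A,\hat A)\le6\eta/\mu$.*

The algorithm doubles $L$, as in phase estimation [13–15]. Take $\mu$ from Lemma 1 and set
$$\rho=\frac{2^{-20}\mu}{\sqrt{kD}\,\kappa^6}.$$
Two subroutines maintain the current estimate $\hat A$.

**Recenter$(L)$.** Solve the following convex program to additive accuracy $\kappa^4\rho/L$:
$$\min_Q\ \max_a\|\hat A_aQ\hat A_a^\top-Q\|\qquad\text{subject to}\qquad(2\kappa)^{-2}I\preceq Q\preceq(2\kappa)^2I.$$
Reject if the value found exceeds $40\kappa^4\rho/L$. Otherwise store $Z=Q^{1/2}$, the orthogonal polar factors $R_a$ of $Z^{-1}\hat A_aZ$, and an $(L,\mu)$-amplifying list $\mathcal W$ at $R$.

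**Refine$(L,\beta,\delta')$.** Use fresh sample means to estimate every entry of $H_\emptyset$ and of $H_w$, $w\in\mathcal W$. Take enough samples that, with probability at least $1-\delta'$, all errors are at most $\xi=\mu\beta/(384D^2\kappa^8)$. Apply Lemma 2 with
$$Y_w=Z^{-1}\hat H_w\hat H_\emptyset^{-1}Z,\qquad\eta=\mu\beta/(24\kappa^2),$$
and undo the conjugation by $Z$ to obtain the new $\hat A$. When $L=1$, instead take $\mathcal W=[k]$ and $\hat A_a=\hat H_a\hat H_\emptyset^{-1}$.

**Algorithm 1.** The inputs are a power of two $L_{\max}$, an accuracy $\varepsilon\in(0,1]$, and $\delta\in(0,1)$. Put $\delta_L=\delta L/(4L_{\max})$.

1. Set $L=1$ and run Refine$(1,\rho/2,\delta_1)$.
2. While $L<L_{\max}$ and Recenter$(2L)$ accepts, double $L$ and run Refine$(L,\rho/2,\delta_L)$.
3. Run Refine$(L,\varepsilon\rho\sqrt{L/L_{\max}},\delta/2)$. Return $\hat A$ and the last $\hat H_\emptyset$.

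**Theorem 1 (Coherent and Adaptive).** *Suppose Assumption 1 holds and every $G_a$ is orthogonal.*

***Estimation.*** *Let $T\ge K\log(2/\delta)$. With $\varepsilon=1$ and a suitable $L_{\max}$, Algorithm 1 has total cost at most $T$ and expected running time at most $KT\log(2T)$. With probability at least $1-\delta$,*
$$\mathrm{err}(\hat A,G)\le\frac{K\log(2/\delta)}{T},$$
*and this bound is achieved in (2) by a matrix $Z$ with $\|Z^{\pm1}\|\le2\kappa$.*

***Prediction.*** *Let $\ell\ge1$ and $\varepsilon\in(0,1]$, and take $L_{\max}\in[\ell,2\ell)$. Algorithm 1 makes at most $K\{\log^2(2\ell)+\varepsilon^{-2}\}\log(2/\delta)$ queries, each of length less than $2\ell$. With probability at least $1-\delta$,*
$$\max_{|w|\le\ell}\|\hat A_w\hat H_\emptyset-H_w\|\le\varepsilon.$$

The guarantee is uniform over gate sets. It covers commuting gates, degenerate spectra, and tuples arbitrarily close to reducible ones. For comparison, multiplying the linear GST estimates requires on the order of $\ell^2/\varepsilon^2$ queries to reach the same prediction accuracy.

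We next ask whether the words can be fixed in advance. Take $R=G$, and let $\Pi_g$ be the orthogonal projection onto the fixed space of $\pi_g$. Following [8], a finite set $\mathcal G$ of nonempty words is *amplificationally complete at $G$* if
$$\Pi_gc_g(v)=0\ \text{ for all }g\in\mathcal G\quad\Longrightarrow\quad v\in\mathrm{range}(\partial).$$

**Theorem 2 (Coherent and Nonadaptive).**

*(a) In the setting of Theorem 1, let $\mathcal G$ be amplificationally complete at $G$. Replace the steered lists in Algorithm 1 by*
$$\mathcal W_L=[k]\cup\{g^{\lfloor L/|g|\rfloor}:g\in\mathcal G\},$$
*and take $\mu$ sufficiently small in terms of $G$, $\mathcal G$, and $\kappa$. Then all queries can be fixed in advance, and Theorem 1 holds with $K$ replaced by a constant that depends only on $G$, $\mathcal G$, $\kappa$, and $\mu$.*

*(b) Let $\mathcal I\subseteq[0,2\pi]$ be an interval of length $r>0$. Consider any nonadaptive, possibly randomized, algorithm with budget $T\ge1$. It may use arbitrary, perfectly known preparations and measurements. There is a gate pair (3) with $\phi\in\mathcal I$ for which, with probability at least $1/3$,*
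$$\mathrm{err}(\hat A,G)\ge\frac1{800}\sqrt{\frac rT}.$$

Part (a) gives a finite-sample guarantee for the usual GST circuits, combined with the estimator of Lemma 2. Part (b) shows that no fixed design works for all gate sets, even if the gates are known beforehand to any fixed precision. In this example, the preparations and measurements are supplied separately and are not built from the two gates.

## 3 Learning under Decoherence

We now allow arbitrary gates in model (1), and define
$$\gamma=\max_a\ \min_{U^\top U=I}\|G_a-U\|.$$
A unitary miscalibration does not contribute to $\gamma$, however large it is. Algorithm 1 needs no modification, because Recenter detects the length at which the gates cease to look orthogonal.

**Theorem 3 (Decoherent and Adaptive).** *Suppose Assumption 1 holds. The estimation part of Theorem 1 holds, with the same inputs, with the error bound*
$$\mathrm{err}(\hat A,G)\le K\left\{\frac{\log(2/\delta)}T+\sqrt{\frac{\gamma\log(2/\delta)}T}\right\}.$$
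*The prediction part holds unchanged whenever $\gamma\ell\le\rho/2$.*

The error thus follows the Heisenberg rate until $T$ is of order $1/\gamma$. Beyond that point, it retains a factor $\sqrt\gamma$ over the rate of linear GST. Neither term can be improved.

**Theorem 4 (Lower Bound).** *Let $\gamma_0\in[0,1]$ and $T\ge1$. Consider any adaptive algorithm with budget $T$ and arbitrary, perfectly known preparations and measurements. There is a single-qubit gate set with $\gamma\le\gamma_0$ for which, with probability at least $1/3$,*
$$\mathrm{err}(\hat A,G)\ge\frac1{32}\max\Big\{\frac1T,\sqrt{\frac{\gamma_0}T}\Big\}.$$

Two examples illustrate the scope of the upper bounds.

**Example 1 (Quantum gate sets).** Represent channels on $\mathbb C^d$ in an orthonormal basis of Hermitian matrices, so that $D=d^2$. The columns of $P$ are states, the rows of $E$ are measurement effects, and a query is one run of a circuit. If the states and effects are produced by auxiliary circuits of length at most $\ell_0$, the gate count increases by a factor of at most $2\ell_0+1$. The diamond norm of a map is at most $d$ times the operator norm of its transfer matrix. Theorem 3 therefore gives the rate $1/T+\sqrt{\gamma/T}$ in gauge-optimized diamond distance.

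**Example 2 (Norm-preserving recurrences).** Consider a recurrent model that applies one orthogonal matrix per input symbol and reports a noisy linear readout at the end. Such models include permutation automata and, after vectorization, measure-once quantum automata [4]. Under Assumption 1, Theorem 1 learns the model uniformly over all $k^\ell$ inputs of length $\ell$. The number of labels is polynomial in $k$, $D$, $\kappa$, $1/\varepsilon$, and $\log\ell$.

## 4 Conclusion

Every gate set with informationally complete preparations and measurements can be learned at the rate $1/T+\sqrt{\gamma/T}$, with no trusted operations. Steering supplies the amplification that repetition can miss, and gauge fixing makes the resulting fit uniformly well conditioned. The polynomial $K$ is large, and we have not tried to optimize it. The estimated gates are also not constrained to be completely positive. Natural next questions are the optimal dependence on $D$ and $k$, and the least number of adaptive rounds.

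## References

[1] B. Balle, X. Carreras, F. Luque, and A. Quattoni. Spectral learning of weighted automata. *Machine Learning* 96, 2014.

[2] D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78, 2012.

[3] M. Littman, R. Sutton, and S. Singh. Predictive representations of state. *NIPS*, 2001.

[4] C. Moore and J. Crutchfield. Quantum automata and quantum grammars. *Theor. Comput. Sci.* 237, 2000.

[5] S. Merkel et al. Self-consistent quantum process tomography. *Phys. Rev. A* 87, 2013.

[6] R. Blume-Kohout et al. Robust, self-consistent, closed-form tomography of quantum logic gates on a trapped ion qubit. arXiv:1310.4492, 2013.

[7] R. Blume-Kohout et al. Demonstration of qubit operations below a rigorous fault tolerance threshold with gate set tomography. *Nat. Commun.* 8, 2017.

[8] E. Nielsen, J. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout. Gate set tomography. *Quantum* 5, 2021.

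[9] C. Ostrove, K. Rudinger, S. Seritan, K. Young, and R. Blume-Kohout. Near-minimal gate set tomography experiment designs. *IEEE QCE*, 2023.

[10] R. Brieger, I. Roth, and M. Kliesch. Compressive gate set tomography. *PRX Quantum* 4, 2023.

[11] A. Miller et al. Scalable linearized gate set tomography. arXiv:2605.11158, 2026.

[12] P. Wysocki et al. Logical gate set tomography. arXiv:2610.19034, 2026.

[13] S. Kimmel, G. H. Low, and T. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92, 2015.

[14] B. Higgins et al. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. *New J. Phys.* 11, 2009.

[15] J. Haah, R. Kothari, R. O'Donnell, and E. Tang. Query-optimal estimation of unitary channels in diamond distance. *FOCS*, 2023.

[16] K. Chen, F. Girardi, A. Oufkir, N. Yu, and Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369, 2026.

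[17] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 2023.

[18] A. Dutkiewicz, T. O'Brien, and T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. *Quantum* 8, 2024.

[19] H.-Y. Huang, S. Flammia, and J. Preskill. Foundations for learning from noisy quantum experiments. arXiv:2204.13691, 2022.

[20] A. Weil. Remarks on the cohomology of groups. *Ann. of Math.* 80, 1964.

[21] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[22] C. Ma, Y. Li, and Y. Chi. Beyond Procrustes: balancing-free gradient descent for asymmetric low-rank matrix sensing. *IEEE Trans. Signal Process.* 69, 2021.

[23] C. Cui and G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv preprint, 2026.

[24] R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nat. Commun.* 3, 2012.

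[25] M. Alexis, G. Mnatsakanyan, and C. Thiele. Quantum signal processing and nonlinear Fourier analysis. *Rev. Mat. Complut.* 37, 2024.

## Appendix A. Proofs of the Upper Bounds

Section A.1 analyzes the two subroutines. Section A.2 combines them to prove Theorem 3, which contains Theorem 1 as the case $\gamma=0$. Section A.3 treats germs. Lemmas 1 and 2 are proved in Appendix C.

### A.1 Preliminaries

Throughout, $A_a=EG_aE^{-1}$. The entries of $H_w$ lie in $[-1,1]$, so
$$\|H_\emptyset^{-1}\|\le\kappa^2,\qquad\|A_w\|\le D\kappa^2\quad\text{for every }w. \tag{8}$$

Suppose $\mathrm{dist}_L(A,\hat A)\le\beta\le1/2$, and let $S$ attain the minimum in (4). Put $F_a=A_aS-S\hat A_a$ and $Z_*=S^{-1}E$. Then $\|F_a\|\le\beta/L$, $\|S^{\pm1}\|\le2$, and $\|Z_*^{\pm1}\|\le2\kappa$. Moreover,
$$\|Z_*^{-1}\hat A_aZ_*-G_a\|=\|E^{-1}F_aS^{-1}E\|\le2\kappa^2\beta/L. \tag{9}$$

**Lemma 3.** *Suppose $\mathrm{dist}_L(A,\hat A)\le\rho$.*

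*(a) If $\gamma\le\rho/L$, then Recenter$(L)$ accepts.*

*(b) Whenever Recenter$(L)$ accepts, $\mathrm{dist}_L(Z^{-1}AZ,R)\le2^{-11}\mu$.*

*Proof.* (a) By (9), each $Z_*^{-1}\hat A_aZ_*$ is within $x=3\kappa^2\rho/L\le1$ of an orthogonal matrix. The matrix $Q=Z_*Z_*^\top$ is feasible, and its value is at most $4\kappa^2(2x+x^2)\le36\kappa^4\rho/L$. The value found is therefore at most $37\kappa^4\rho/L$.

(b) Put $\tilde A_a=Z^{-1}\hat A_aZ$. Acceptance gives $\|\tilde A_a\tilde A_a^\top-I\|\le160\kappa^6\rho/L$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, it follows that
$$\|\tilde A_a-R_a\|\le160\kappa^6\rho/L. \tag{10}$$
Conjugating the minimizer in (4) gives $\mathrm{dist}_L(Z^{-1}AZ,\tilde A)\le4\kappa^2\rho$, with a witness of operator norm at most 2. Using the same witness for $R$,
$$\mathrm{dist}_L(Z^{-1}AZ,R)\le4\kappa^2\rho+320\sqrt{kD}\,\kappa^6\rho\le2^{-11}\mu.\qquad\blacksquare$$

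**Lemma 4.** *Let $\beta\le\rho$. Refine$(L,\beta,\delta')$ makes at most $K_0\beta^{-2}\log(2/\delta')$ queries, of total cost at most $K_0L\beta^{-2}\log(2/\delta')$. Suppose that $L=1$, or that the stored objects satisfy the conclusion of Lemma 3(b). Then, with probability at least $1-\delta'$,*
$$\mathrm{dist}_L(A,\hat A)\le\beta,\qquad\|\hat H_\emptyset-H_\emptyset\|\le\beta.$$

*Proof.* Let $m=|\mathcal W|$. By Hoeffding's inequality, $\lceil2\xi^{-2}\log(2(m+1)D^2/\delta')\rceil$ samples per entry suffice. This gives the query and cost bounds.

On the success event, every $\hat H_w$ has Frobenius error at most $D\xi\le\min\{\beta,1/(2\kappa^2)\}$. Hence $\|\hat H_\emptyset^{-1}\|\le2\kappa^2$. By (8), the matrix
$$\hat H_w\hat H_\emptyset^{-1}-A_w=\{(\hat H_w-H_w)-A_w(\hat H_\emptyset-H_\emptyset)\}\hat H_\emptyset^{-1}$$
has Frobenius norm at most $4D^2\kappa^4\xi$.

For $L=1$, take $S=I$ in (4). For $L>1$, we have $\|Y_w-Z^{-1}A_wZ\|_F\le16D^2\kappa^6\xi=\eta\le2^{-11}\mu^2$. Apply Lemma 2 to $Z^{-1}AZ$. Undoing the conjugation gives $\mathrm{dist}_L(A,\hat A)\le4\kappa^2\cdot6\eta/\mu=\beta$. $\blacksquare$

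### A.2 Proof of Theorems 1 and 3

*Step 1: correctness of the loop.* Suppose $\mathrm{dist}_L(A,\hat A)\le\rho/2$. Then $\mathrm{dist}_{2L}(A,\hat A)\le\rho$, so Lemma 3 applies at length $2L$. If Recenter accepts, Lemma 4 restores the bound $\rho/2$ at that length. The initial call establishes this bound at $L=1$.

The conditional failure probabilities sum to at most $\sum_L\delta_L+\delta/2\le\delta$. On the complementary event, the final length $L$ satisfies
$$\mathrm{dist}_L(A,\hat A)\le\varepsilon\rho\sqrt{L/L_{\max}}. \tag{11}$$
By Lemma 3(a), either $L=L_{\max}$ or $\gamma>\rho/(2L)$.

*Step 2: cost.* Write $\lambda=\log(2/\delta)$. At length $L=2^{-i}L_{\max}$, we have $\log(2/\delta_L)\le(i+3)\lambda$. Since $\sum_{i\ge0}2^{-i}(i+3)=8$, the total cost is always at most
$$32K_0\rho^{-2}L_{\max}\lambda+2K_0(\varepsilon\rho)^{-2}L_{\max}\lambda\le34K_0(\varepsilon\rho)^{-2}L_{\max}\lambda. \tag{12}$$
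At length $L$, the convex program, the construction of the list, and each Gauss–Newton step take expected time at most $KL$. Summing over the lengths and adding the time to form the sample means gives the running time.

*Step 3: estimation.* Take $\varepsilon=1$. Let $L_{\max}$ be the largest power of two for which the right side of (12) is at most $T$. Then $L_{\max}\ge\rho^2T/(68K_0\lambda)$. By (9) and Step 1,
$$\max_a\|Z_*^{-1}\hat A_aZ_*-G_a\|\le\frac{2\kappa^2\rho}{\sqrt{LL_{\max}}}\le2\kappa^2\left(\frac{\rho}{L_{\max}}+\sqrt{\frac{2\rho\gamma}{L_{\max}}}\right).$$
This is the claimed bound.

*Step 4: prediction.* Here $\gamma\le\rho/L_{\max}$, so the loop reaches $L_{\max}$ on the success event. In this regime we abort the algorithm if Recenter ever rejects. Summing the query bounds of Lemma 4 over $0\le i\le\log_2L_{\max}$, and adding the final call, gives the stated number of queries.

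Put $\beta=\varepsilon\rho$ and $M=D\kappa^2$, so that $2M\beta\le1$. Let $S=I+X$ attain the minimum in (11), and set $\tilde A=S\hat AS^{-1}$. Then $\|\tilde A_a-A_a\|\le2\beta/L_{\max}$. For $|w|\le L_{\max}$, expanding the product and using (8) gives
$$\|\tilde A_w-A_w\|\le\sum_{j\ge1}\binom{|w|}{j}M^{j+1}\Big(\frac{2\beta}{L_{\max}}\Big)^j\le M(e^{2M\beta}-1)\le4M^2\beta.$$
In particular, $\|\tilde A_w\|\le3M$. The matrix $\hat A_w-\tilde A_w=S^{-1}(\tilde A_wX-X\tilde A_w)$ thus has norm at most $12M\beta$. Since $\|\hat H_\emptyset\|\le D$,
$$\|\hat A_w\hat H_\emptyset-H_w\|\le16M^2D\beta+M\beta\le17D^3\kappa^4\rho\,\varepsilon\le\varepsilon.\qquad\blacksquare$$

### A.3 Proof of Theorem 2(a)

Lemmas 3 and 4 remain valid for smaller $\mu$, with $K_0$ depending on $\mu$ and the list size. It therefore suffices to show that $\mathcal W_L$ is $(L,\mu)$-amplifying at each reference tuple produced on the success event. Since $\gamma=0$, every call to Recenter then accepts, so the queries can be scheduled in advance. Implied constants below depend only on $G$, $\mathcal G$, and $\kappa$.

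*Step 1: amplification at $G$.* The map $I-\pi_g$ is invertible on the orthogonal complement of its kernel. Hence, uniformly in $p$,
$$c_{g^p}(v)=\sum_{i<p}\pi_g^ic_g(v)=p\,\Pi_gc_g(v)+O(\|v\|_F).$$
Write $v=\partial X+v'$, where $v'\perp\mathrm{range}(\partial)$ and $\|X\|_F=O(\|v\|_F)$. We have $\Pi_gc_g(\partial X)=0$, so completeness gives $\|v'\|_F=O(\max_g\|\Pi_gc_g(v)\|_F)$. Since $c_a(v)=v_a$,
$$\|v\|_L\le\|X\|_F+L\|v'\|_F=O\Big(\max_{w\in\mathcal W_L}\|c_w(v)\|_F\Big).$$
Thus $\mathcal W_L$ is $(L,\mu_1)$-amplifying at $G$, with $\mu_1>0$ independent of $L$.

*Step 2: transfer to $R$.* The definitions of $\pi$, $c$, $\mathcal M$, and (6) make sense for any invertible tuple. Put $W=Z^{-1}Z_*$ and $B=WGW^{-1}$. Since $\|W^{\pm1}\|\le4\kappa^2$, the list is $(L,\mu_2)$-amplifying at $B$, where $\mu_2=\mu_1/(256\kappa^8)$.

By (9) and (10), $\|B_a-R_a\|\le192\kappa^6\rho/L\le\mu/L$. Consequently, $\|B_u-R_u\|\le2\mu$ for $|u|\le L$. By (5),
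$$\|c_w^B(\mathcal M_B\theta)-c_w^R(\mathcal M_R\theta)\|_F=O(\mu)\|\theta\|_F,\qquad\|\mathcal M_B-\mathcal M_R\|=O(\mu/L).$$

Given $v$, let $\theta$ be the shortest solution of $\mathcal M_R\theta=v$. Let $\theta'$ be the shortest solution of $\mathcal M_B\theta'=\mathcal M_B\theta$, so that $\|\theta'\|_F\le\|\theta\|_F$. Then
$$v=\mathcal M_R\theta'+(\mathcal M_R-\mathcal M_B)(\theta-\theta').$$
Because $\|\cdot\|_L\le L\|\cdot\|_F$, this gives $\|\theta\|_F\le\|\theta'\|_F+O(\mu)\|\theta\|_F$. For small $\mu$, we obtain $\|\theta'\|_F\ge\|\theta\|_F/2$. The root mean square of $\|c_w^R(v)\|_F$ over the list is therefore at least
$$\{\mu_2/2-O(\mu)\}\|\theta\|_F\ge\mu\|v\|_L.\qquad\blacksquare$$

## Appendix B. Proofs of the Lower Bounds

Both proofs compare two gate sets. Suppose the laws of the data are within $1/4$ in total variation, and no estimate has error below $x$ for both gate sets. Then, for one of them, the error is at least $x$ with probability at least $3/8$. Here $D=4$.

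### B.1 Proof of Theorem 2(b)

We compare (3) at the parameter values $0$ and $s=\sqrt{r/T}/8\le1/3$.

*Step 1: indistinguishability.* We average over $\phi$, using a constant-term computation familiar from nonlinear Fourier analysis [25]. For a word $w$,
$$U_w(s)U_w(0)^{-1}=\prod_{t:\,w_t=2}\begin{pmatrix}\cos(s/2)&-i\sin(s/2)e^{-i(t-1)\phi}\\-i\sin(s/2)e^{i(t-1)\phi}&\cos(s/2)\end{pmatrix},$$
with factors in increasing order of $t$. Expand a diagonal entry. A term that uses off-diagonal factors at times $t_1<\dots<t_{2j}$ has frequency $\pm\sum_i(t_{2i}-t_{2i-1})$, which is nonzero unless $j=0$. If $w$ contains $m$ copies of the letter 2, it follows that
$$\frac1{2\pi}\int_0^{2\pi}\|U_w(s)-U_w(0)\|_F^2\,d\phi=4\{1-\cos^m(s/2)\}\le\frac{|w|s^2}2.$$

Define the squared Hellinger distance by $\int(\sqrt p-\sqrt q)^2$. For any state and measurement, purifying the state shows that this distance between the two outcome laws is at most $\|U_w(s)-U_w(0)\|^2$. It is also subadditive over independent queries.

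The design does not depend on $\phi$. Averaging over $\phi\in\mathcal I$ and over the design, the squared Hellinger distance between the two data laws is thus at most $\pi Ts^2/r=\pi/64$. For some $\phi\in\mathcal I$, their total variation distance is at most $\sqrt\pi/8<1/4$.

*Step 2: separation.* The function $f(G)=\mathrm{tr}\{(G_2G_1^{-1}-I)^2\}$ is gauge invariant. It equals $0$ for the first gate set and $-8\sin^2(s/2)\cos s\le-s^2$ for the second.

Suppose $\mathrm{err}(\hat A,G)<x=s/100$ for either gate set. In a suitable gauge, $\|\hat A_2\hat A_1^{-1}-G_2G_1^{-1}\|\le4x$. Hence
$$|f(\hat A)-f(G)|\le16x(2s+4x)<s^2/2.$$
This cannot hold for both gate sets. $\blacksquare$

### B.2 Proof of Theorem 4

Let every gate be the channel $G^\phi$ that rotates about the $z$-axis by an angle drawn from $N(\phi,\gamma_0)$. Its distance from the rotation by $\phi$ is $1-e^{-\gamma_0/2}\le\gamma_0$. Its trace is $2+2e^{-\gamma_0/2}\cos\phi$.

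Compare $\phi=\pi/2$ with $\phi=\pi/2+s$, where
$$s=\tfrac14\max\{1/T,\sqrt{\gamma_0/T}\}.$$
The two traces differ by at least $s$. The trace is gauge invariant, so no estimate has error below $s/8$ for both gate sets.

Replacing the gate applications one at a time bounds the total variation distance between the data laws by $Ts/2$. When $\gamma_0>0$, the data are also a randomized function of $T$ independent $N(\phi,\gamma_0)$ angles. This is the classical simulation argument of [24]. Pinsker's inequality then gives the second bound $(s/2)\sqrt{T/\gamma_0}$. At least one of the two bounds equals $1/8$. $\blacksquare$

## Appendix C. Proofs of the Technical Lemmas

### C.1 Proof of Lemma 1

Write $n=D^2$. The construction adapts the classical representation of a flow by random paths [21].

*Step 1: stationarity.* The condition on $h$ gives $\|\partial^*h\|_F\le1/4$ and $\sum_a\|h_a\|_F\le L/4$. Hence $p_a\ge0$, $\sum_ap_a\le1/2$, and the restart density is nonnegative with integral one. The walk is therefore well defined.

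Each $\pi_a$ preserves the uniform law on the sphere. If the current state is uniform, the next state has density
$$1-\sum_ap_a(e)-\frac1{2L}+\sum_ap_a(\pi_ae)+\frac{1+2\langle\partial^*h,e\rangle}{2L}.$$
Since $\sum_a\{p_a(e)-p_a(\pi_ae)\}=\langle\partial^*h,e\rangle/L$, this density equals one. Thus the state is uniform at every step.

*Step 2: the identity.* If a word $w$ began at $e^i$, the state just before its $t$th letter is $\pi_{w_1\cdots w_{t-1}}^{-1}e^i$. So $\sum_i\langle e^i,c_{w^i}(v)\rangle$ is the sum of $\langle e,v_a\rangle$ over the steps that append a letter $a$ from a state $e$. A uniform $e$ has mean zero and covariance $I/n$. The expectation of the sum is therefore
$$L\sum_a\mathbb E\,p_a(e)\langle e,v_a\rangle=\langle h,v\rangle/n.$$
This proves (a).

*Step 3: a finite list.* Let $u_1,\dots,u_{kn}$ be an orthonormal basis of $V^k$, and put
$$h^j=\frac{(\mathcal M\mathcal M^*)^{-1/2}u_j}{4\sqrt k},\qquad\alpha=\frac1{4n\sqrt k},\qquad q=3840k^2n^3.$$
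Each $h^j$ satisfies $\|\mathcal M^*h^j\|_F=1/(4\sqrt k)$. For each $j$, run $q$ independent walks with $h=h^j$. Let $(\Lambda v)_j$ be the average of $\sum_i\langle e^i,c_{w^i}(v)\rangle$ over these runs. By (a), the expected map $\bar\Lambda$ satisfies $\|\bar\Lambda v\|_2=\alpha\|v\|_L$.

By (5), one run defines a linear functional of norm at most $\sqrt5N$ on the Euclidean space $(V^k,\|\cdot\|_L)$. Since $N-1$ is binomial with mean $1/2$, we have $\mathbb EN^2\le3$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\mathbb E\|\Lambda-\bar\Lambda\|^2\le15kn/q=\alpha^2/16.$$
By Markov's inequality, with probability at least $3/4$, we have $\|\Lambda v\|_2\ge\alpha\|v\|_L/2$ for all $v$.

Let $m_j$ be the number of words produced for index $j$. Chebyshev's inequality gives $\mathbb P(m_j>2q)\le2/q$. So all $m_j$ are at most $2q$ with probability at least $3/4$.

On the intersection of these two events, the full list $\mathcal W$ has $m\le2knq=7680k^3D^8$ words. By Cauchy–Schwarz,
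$$\frac{\alpha^2}4\|v\|_L^2\le\|\Lambda v\|_2^2\le\frac2q\sum_{w\in\mathcal W}\|c_w(v)\|_F^2\le\frac{4kn}m\sum_{w\in\mathcal W}\|c_w(v)\|_F^2.$$
This is (6) with $\mu=\alpha/(4\sqrt{kn})=(16kD^3)^{-1}$.

Inequality (6) can be checked by an eigenvalue computation, without any queries. We repeat the construction until both (6) and the size bound hold. The expected number of attempts is at most two. $\blacksquare$

### C.2 Proof of Lemma 2

The subspace $\mathcal S=\mathrm{range}(\mathcal M^*)$ is the orthogonal complement of
$$\mathcal K=\ker\mathcal M=\{(Y,-L\partial Y):Y\in V\}.$$
On $\mathcal S$, we have $\|\mathcal M\theta\|_L=\|\theta\|_F$. Let $\mathsf P_{\mathcal S}$ and $\mathsf P_{\mathcal K}$ denote the two orthogonal projections.

*Step 1: the true tuple has a representative in $\mathcal S$.* For invertible $S=I+X$, the equation $A(\theta)=A$ is equivalent to
$$\Delta_a=L(A_aS-SR_a)R_a^\top\qquad\text{for all }a. \tag{13}$$
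By (4), it has a solution $\theta_0=(X_0,\Delta^0)$ with $\|\theta_0\|_F\le2^{-11}\mu$.

Substitute $S=(I+X_0)(I+Y)$ in (13), and write $\zeta=(Y,-L\partial Y)\in\mathcal K$. The resulting parameter is exactly
$$\theta=\theta_0+\zeta+\mathcal E\zeta,\qquad\mathcal E\zeta=\Big(X_0Y,\ \big(\Delta_a^0\,\pi_aY-LX_0(\partial Y)_a\big)_a\Big).$$
The map $\mathcal E$ is linear on $\mathcal K$, with norm at most $2\|\theta_0\|_F\le1/2$. Hence the equation $(I+\mathsf P_{\mathcal K}\mathcal E)\zeta=-\mathsf P_{\mathcal K}\theta_0$ has a solution with $\|\zeta\|_F\le2\|\theta_0\|_F$. The corresponding parameter $\theta_*=\mathsf P_{\mathcal S}(\theta_0+\mathcal E\zeta)$ satisfies
$$\theta_*\in\mathcal S,\qquad\|\theta_*\|_F\le2\|\theta_0\|_F\le2^{-10}\mu,\qquad A(\theta_*)=A.$$

*Step 2: smoothness uniformly in $L$.* Put $\Phi_w(\theta)=A(\theta)_wR_w^\top$. By (7),
$$A(\theta)_w=S\Gamma S^{-1},\qquad\Gamma=\prod_t(I+S^{-1}\Delta_{w_t}/L)R_{w_t}.$$
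Let $\theta$ be complex with $\|\theta\|_F\le1/2$, and let $|w|\le L$. Then $\|S^{-1}\|\le2$ and $\|\Gamma\|\le e$, and telescoping gives $\|\Gamma-R_w\|_F\le e-1$. Also,
$$\|S\Gamma S^{-1}-\Gamma\|_F=\|(X\Gamma-\Gamma X)S^{-1}\|_F\le2e.$$
Thus $\Phi_w$ is holomorphic on this ball, with $\|\Phi_w-I\|_F\le8$.

Cauchy's estimate bounds its derivative by 32 on the ball of radius $1/4$. The Schwarz lemma then gives
$$\|\Phi_w'(\theta)-\Phi_w'(0)\|\le256\|\theta\|_F\qquad\text{for }\|\theta\|_F\le1/4. \tag{14}$$
Differentiating (7) shows that $\Phi_w'(0)\theta=c_w(\mathcal M\theta)$.

*Step 3: contraction.* Let $\Phi=(\Phi_w)_{w\in\mathcal W}$ and $y=(Y_wR_w^\top)_{w\in\mathcal W}$. Equip their common space with the root mean square Frobenius norm. By (6), the restriction $J$ of $\Phi'(0)$ to $\mathcal S$ satisfies $\|J\theta\|\ge\mu\|\theta\|_F$. Its pseudoinverse $J^+$ is therefore a left inverse of norm at most $1/\mu$.

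Starting from $\theta^0=0$, iterate within $\mathcal S$:
$$\theta^{t+1}=\theta^t-J^+\{\Phi(\theta^t)-y\}.$$
Then
$$\theta^{t+1}-\theta_*=-J^+\{\Phi(\theta^t)-\Phi(\theta_*)-J(\theta^t-\theta_*)\}+J^+\{y-\Phi(\theta_*)\}.$$
If $\|\theta^t-\theta_*\|_F\le2^{-10}\mu$, the segment between these two points lies in the ball of radius $2^{-9}\mu$. By (14),
$$\|\theta^{t+1}-\theta_*\|_F\le\tfrac12\|\theta^t-\theta_*\|_F+\eta/\mu\le2^{-10}\mu.$$
By induction, this holds for every $t$. After $\lceil\log_2(1/\eta)\rceil$ steps, the iterate $\hat\theta$ satisfies $\|\hat\theta-\theta_*\|_F\le3\eta/\mu$.

*Step 4: return to $\mathrm{dist}_L$.* Write $\theta_*=(X_*,\Delta^*)$ and $\hat\theta=(\hat X,\hat\Delta)$. Set $\hat A=A(\hat\theta)$, $\hat S=I+\hat X$, and $S=(I+X_*)\hat S^{-1}$. Then
$$S-I=(X_*-\hat X)\hat S^{-1},\qquad L(A_aS-S\hat A_a)=\{\Delta_a^*-\hat\Delta_a-(S-I)\hat\Delta_a\}R_a\hat S^{-1}.$$
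Since $\|\hat\theta\|_F\le2^{-9}$, using this $S$ in (4) gives
$$\mathrm{dist}_L(A,\hat A)\le2\|\hat\theta-\theta_*\|_F\le6\eta/\mu.\qquad\blacksquare$$
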